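# Product Utilities with Probabilistic Contexts: Near-Tight Regret Bounds in the Number of Feedbacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bandit with $K\ge2$ arms in which the agent sees a probability distribution over $N$ contexts but never the realized context. A pull returns $J$ feedbacks, with means in $[0,1]$ and independent Gaussian noise of fixed variance, and the reward is their product. For $2N-1\le J$, we prove that the minimax regret over $T$ rounds is

$$\min\Big\{T,\ \sqrt{\tbinom{J}{2N-1}KT}\Big\}$$

up to a factor $e^{O(N)}\log(KJT)$. Each additional hidden context therefore costs a full factor of $J$, and no bound of the form $\mathrm{poly}(J,N,K)\,\tilde O(\sqrt T)$ is possible. For all $K\ge 2$, $N$, $J$ and all small $\varepsilon$, we also determine the time needed to reach average regret $\varepsilon$, up to a constant factor in its logarithm. For fixed $K$ and $\varepsilon$, about $J^{1/3}$ contexts already make this time $\exp(\Theta(J^{1/3}))$. The upper bounds rest on a randomized inclusion–exclusion formula that is exact on any prescribed finite set of points. They are statistical and do not give a computationally efficient algorithm.

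## 1 Introduction

In many contextual bandit applications, the context is inferred by a classifier, so the agent knows only its distribution. The quality of a decision may also depend on several measurements, such as energy and latency. Yang, Yang and Ren [2020] combined these two features in one model. They gave two examples of utility functions, a weighted sum of the feedbacks and their product. For both, they stated a regret bound of order $\sqrt T$, up to logarithms, whose leading factor is polynomial in the number $J$ of feedbacks and the number $N$ of contexts.

The product is the natural utility when every one of $J$ requirements must be met, and it behaves very differently from the sum. Its expectation depends on how the hidden context correlates the feedbacks, so predicting each feedback's average is not enough. One can instead treat the observed product as a single reward, as in [Kirschner and Krause, 2019]. With noise variance $\sigma^2$, however, that reward can have variance

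$$(1+\sigma^2)^J-1=\sum_{r=1}^J\binom Jr\sigma^{2r},$$

which is exponential in $J$. This leaves open how the best achievable regret depends on $J$ and $N$.

We answer this question with lower bounds and a nearly matching algorithm. Informally, $N$ hidden contexts force the agent to pay for the term of order $2N-1$ in the sum above, and no higher term is needed. For fixed $N$ and $\sigma$ and for long horizons, the regret is $J^{N-1/2}\sqrt{KT}$ up to a logarithm. The lower bound uses a constant context distribution and two-dimensional linear features. It shows that, for the product, no algorithm attains the bound stated in [Yang et al., 2020] once $N\ge3$ (Remark 4.1).

We then let $N$ grow and determine the learning time up to a constant factor in its logarithm. For fixed accuracy, each new context adds a factor polynomial in $J$ at first. This effect saturates at $N\approx J^{1/3}$, where the learning time reaches the form known from noisy population recovery [Polyanskiy et al., 2017; De et al., 2017].

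## 2 Problem Formulation

There are $K\ge2$ arms and $N$ contexts. Arm $a$ has an unknown mean feedback vector $g_{a,i}\in[0,1]^J$ in context $i$. In round $t$, the agent sees a distribution $P_t$ on $[N]$, which may depend on the past, and selects an arm $a_t$. A hidden context $X_t\sim P_t$ is then drawn, and the agent observes

$$f_t=g_{a_t,X_t}+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2I_J),$$

with fresh independent noise. The reward is $\prod_j f_t^j$. Throughout, $\sigma>0$ is fixed and known, and $c,C,\varepsilon_0$ denote positive constants that depend only on $\sigma$.

It is convenient to work with the shortfalls $u_{a,i}=\mathbf 1-g_{a,i}$ and $Y_t=\mathbf 1-f_t$. Define

$$\Pi_z(u)=\prod_{j=1}^J(1-zu_j).$$

The expected reward of arm $a$ in round $t$ is $V_t(a)=\sum_iP_t(i)\Pi_1(u_{a,i})\in[0,1]$. The benchmark knows $g$ and $P_t$ but not $X_t$, so the regret is

$$R_T=\sum_{t=1}^T\Big(\max_aV_t(a)-V_t(a_t)\Big).$$

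Let $R^*(T)$ be the infimum, over algorithms that know $T$, of the worst-case value of $\mathbb ER_T$. The *learning time* $T_\varepsilon$ is the least $T_0$ such that $R^*(T)\le\varepsilon T$ for all $T\ge T_0$.

## 3 Algorithm

We first introduce statistics with small variance, and then use them to build confidence sets.

### 3.1 Feedback Statistics

For $0\le q\le J$ and disjoint $A,B\subseteq[J]$, let

$$\mathcal S(q,A,B)=\{S\subseteq[J]:|S|=q,\ A\subseteq S,\ B\cap S=\emptyset\},$$

$$h_{q,A,B}(x)=\sum_{S\in\mathcal S(q,A,B)}\ \prod_{j\in S}x_j\prod_{j\notin S}(1-x_j).$$

Let $\mathcal H$ be the family of these polynomials with $|A|+|B|\le2N-1$. Then $|\mathcal H|\le(J+1)(2J+1)^{2N-1}$. Each $h\in\mathcal H$ is multilinear. On $[0,1]^J$ it is the probability of an event for independent bits, so it takes values in $[0,1]$.

Fix a parameter $\eta\in(0,1/2]$ and put $v=\exp(4\sigma^2\eta^2J)$. For $u\in[0,1]^J$ and $Y=u-\xi$, we have

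$$\mathbb E\,h(\eta Y)=h(\eta u),\qquad \mathbb E\,h(\eta Y)^2\le v.\tag{1}$$

To see this, expand $h(\eta Y)=\sum_{R\subseteq[J]}\partial_Rh(\eta u)\prod_{j\in R}(-\eta\xi_j)$. The terms are orthogonal. Each $\partial_Rh(\eta u)$ is an alternating sum of $2^{|R|}$ values of $h$ on the cube. Hence the second moment is at most $(1+4\sigma^2\eta^2)^J\le v$.

### 3.2 Product-Utility UCB

A *candidate* for an arm is a tuple $\mathbf u=(u_1,\dots,u_N)$ of points of $[0,1]^J$. Write $\vartheta_h(\mathbf u)=(h(\eta u_i))_{i\le N}$, and define

$$G_{a,t}=\sum_{s<t:\,a_s=a}P_sP_s^\top,\qquad \Lambda=v^{-1}\big(T^{-1}\mathbb Z\cap[-1,1]\big)^N,\qquad\beta=\log(KT|\mathcal H||\Lambda|).$$

Let $\operatorname{cl}(x)$ be $x$ clipped to $[-1,1]$. The confidence set $\mathcal C_{a,t}$ consists of the candidates that satisfy, for all $h\in\mathcal H$ and $\lambda\in\Lambda$,

$$\Big|\sum_{s<t:\,a_s=a}\operatorname{cl}\big(\langle\lambda,P_s\rangle h(\eta Y_s)\big)-\lambda^\top G_{a,t}\vartheta_h(\mathbf u)\Big|\le v\,\lambda^\top G_{a,t}\lambda+\beta.\tag{2}$$

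**Algorithm 1** (Product-Utility UCB, with parameter $\eta$). In each round $t=1,\dots,T$:

1. Receive $P_t$ and form the sets $\mathcal C_{a,t}$. If one of them is empty, play arm 1.
2. Otherwise, play an arm that maximizes $\max_{\mathbf u\in\mathcal C_{a,t}}\sum_iP_t(i)\Pi_1(u_i)$.
3. Record $Y_t$.

## 4 Regret Analysis

This section states both results and proves their upper bounds. The lower bounds are proved in Section 5.

### 4.1 Cumulative Regret Bounds

**Theorem 4.1** (Minimax Regret). *Suppose $2N-1\le J$. For all $K\ge2$ and $T\ge1$,*

$$c^N\min\Big\{T,\sqrt{\tbinom J{2N-1}KT}\Big\}\ \le\ R^*(T)\ \le\ C^N\sqrt{\tbinom J{2N-1}KT}\,\log(KJT).$$

*The lower bound holds even when $P_t$ is the same in every round.*

Since also $R^*(T)\le T$, the two bounds agree up to a factor $e^{O(N)}\log(KJT)$ at every horizon.

**Theorem 4.2** (Learning Time). *Let $K\ge2$, $N,J\ge1$ and $0<\varepsilon\le\varepsilon_0$. Put $\ell=\log(1/\varepsilon)$ and*

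$$k=\min\{N,\ J,\ (J\ell^2)^{1/3}\},\qquad Q=\min\Big\{\frac Jk,\ \frac{J\ell^2}{k^3}\Big\},\qquad\Psi=k\log(eQ).$$

*Then*

$$c\big(\log(KN/\varepsilon)+\Psi\big)\le\log T_\varepsilon\le C\big(\log(KN/\varepsilon)+\Psi\big).$$

We take $\varepsilon_0\le1/e$, so that $k,Q,\ell\ge1$. For fixed $K$ and $\varepsilon$, the theorem reads

$$\log T_\varepsilon\asymp\log N+m\log(eJ/m^3),\qquad m=\min\{N,J^{1/3}\}.$$

**Remark 4.1.** Theorem 4.1 of [Yang et al., 2020] states regret $\tilde O(LJNK\sqrt T)$ for kernels of bounded rank with nonnegative features, where $L$ is the Lipschitz constant of the utility. A product of $J\ge2$ feedbacks is neither bounded nor Lipschitz on $\mathbb R^J$. We therefore read that paper's range and Lipschitz conditions as applying to the mean feedbacks, which gives $L\le\sqrt J$. Our instances for Theorem 4.1 have nonnegative two-dimensional features and parameter norm at most $\sqrt2$. For $N=3$, $K=2$ and $T=J^5$, they force regret $\Omega(J^{5/2}\sqrt T)$, whereas the stated bound is $\tilde O(J^{3/2}\sqrt T)$.

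The step that fails is inequality (22) of that paper, since an entrywise inequality between vectors need not be preserved by a positive definite quadratic form. For example, with features $e_1,e_2$ and $P_t\equiv(1/2,1/2)$, the confidence widths used there stay bounded away from zero.

**Remark 4.2.** With exact contexts, the problem splits into $N$ copies of the case $N=1$, where the dependence on $J$ is only $\sqrt J$. The higher powers are caused by hiding the context. They persist for very confident classifiers (Remark 5.1).

### 4.2 Proof of the Upper Bounds

We must recover $\Pi_1$ from the statistics $h(\eta\,\cdot)$ at the $2N$ points of a candidate and the truth. Inclusion–exclusion expresses the product as a polynomial of degree $J$. The next lemma lowers the degree to one less than the number of points, with coefficients bounded independently of the dimension and of the distances between the points. Write $y^S=\prod_{j\in S}y_j$.

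**Lemma 4.3** (Randomized Inclusion–Exclusion). *Let $y^1,\dots,y^m\in[0,1]^J$. There are numbers $\alpha_{q,A,B}\ge0$, indexed by $0\le q\le\min\{m-1,J\}$ and disjoint $A,B$ with $|A|+|B|\le m-1$, such that $\sum_{A,B}\alpha_{q,A,B}\le2^{m-1}$ for each $q$, and*

$$\prod_{j=1}^J(1-y_j)=\sum_q(-1)^q\sum_{A,B}\alpha_{q,A,B}\sum_{S\in\mathcal S(q,A,B)}y^S\qquad\text{for all }y\in\{y^1,\dots,y^m\}.$$

*Proof.* **Step 1: an interpolation formula.** Given $S\subseteq[J]$, scan the coordinates in order with a counter that starts at 1. Suppose the counter equals $i\le m$ when coordinate $j$ is reached. If $j\in S$, it increases by one. If $j\notin S$, it increases by one with probability $y^i_j$ and otherwise stays. The scan *survives* if the counter never reaches $m+1$.

Let $p_{i,j}(S)$ be the survival probability when the scan starts at coordinate $j$ with counter $i$. Put

$$F_{i,j}(y)=\sum_{S\subseteq\{j,\dots,J\}}(-1)^{|S|}p_{i,j}(S)\,y^S.$$

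Then $F_{m+1,j}=0$, and $F_{i,J+1}=1$ for $i\le m$. Separating the sets that contain $j$ from the others gives

$$F_{i,j}(y)=(1-y^i_j)F_{i,j+1}(y)+(y^i_j-y_j)F_{i+1,j+1}(y).$$

We claim that $F_{i,j}(y)=\prod_{l\ge j}(1-y_l)$ for all $y\in\{y^i,\dots,y^m\}$, and use backward induction on $j$. If $y=y^i$, the second term vanishes and the first has the required value. If $y=y^{i'}$ with $i'>i$, both polynomials on the right equal $\prod_{l>j}(1-y_l)$, and their coefficients sum to $1-y_j$. This proves the claim.

The same argument applies to every scanning order. Let $p(S)$ be the survival probability from counter 1 under a uniformly random order. Averaging gives

$$\prod_j(1-y_j)=\sum_S(-1)^{|S|}p(S)\,y^S\qquad\text{for }y\in\{y^1,\dots,y^m\}.\tag{3}$$

Moreover, $p(S)=0$ when $|S|\ge m$.

**Step 2: the coefficients are averages of shallow decision trees.** Fix $q\le \min\{m-1,J\}$ and consider sets of size $q$. Generate the order by giving each coordinate an independent uniform time in $[0,1]$. The coordinates of $S$ affect the scan only by forcing increases at $q$ independent uniform times. We may therefore replace their times by $q$ fresh ones that do not depend on $S$.

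Consequently, $p(S)$ is the survival probability of the following procedure. Draw the $J$ coordinate times, the $q$ fresh times, and independent uniform variables $\theta_1,\dots,\theta_J$ in $[0,1]$. Proceed in time order, stopping if the counter reaches $m+1$.

- At a fresh time, increase the counter.
- At the time of coordinate $j$, with counter $i$, do nothing if $\theta_j\ge y^i_j$. Otherwise ask whether $j\in S$, and increase the counter if the answer is no.

Once the random draws are fixed, this procedure is a decision tree with membership queries. Consider a surviving leaf reached by some set of size $q$. Let $A$ and $B$ be the coordinates answered yes and no on the way to it. Then $|A|\le q$, and survival gives $q+|B|\le m-1$. So the leaf has depth $|A|+|B|\le m-1$, and there are at most $2^{m-1}$ such leaves.

On sets of size $q$, the survival indicator is the sum over these leaves of $\mathbf 1\{S\in\mathcal S(q,A,B)\}$. Let $\alpha_{q,A,B}$ be the expected number of these leaves with label $(A,B)$, and substitute into (3). ∎

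We now transfer a bound on the statistics to a bound on the reward.

**Lemma 4.4** (From Statistics to Reward). *Let $\Delta$ be a signed measure on at most $2N$ points of $[0,1]^J$, with total absolute mass at most 2. Suppose $|\int h(\eta u)\,d\Delta(u)|\le\delta$ for all $h\in\mathcal H$. Put $\Phi(z)=\int\Pi_z\,d\Delta$. Then:*

*(a) $|\Phi(1)|\le(2/\eta)^{2N-1}\delta$.*

*(b) $|\Phi(1)|\le2(M_\rho\delta)^{\rho/\pi}$ for every $\rho\in[\eta,1]$, where $M_\eta=J+1$ and $M_\rho=(J+1)(2\rho/\eta)^{2N-1}$ for $\rho>\eta$.*

*Proof.* For $z\in[\eta,1]$, set

$$y_j=\frac{(z-\eta)u_j}{1-\eta u_j}\in[0,1],\qquad\text{so that}\qquad1-y_j=\frac{1-zu_j}{1-\eta u_j}.$$

Apply Lemma 4.3 with $m=2N$ to the images of the support points, repeating points if necessary. Multiplying by $\Pi_\eta(u)$ gives, on the support of $\Delta$,

$$\Pi_z(u)=\sum_q(1-z/\eta)^q\sum_{A,B}\alpha_{q,A,B}\,h_{q,A,B}(\eta u).$$

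Therefore

$$|\Phi(z)|\le2^{2N-1}\delta\sum_{q=0}^{2N-1}(z/\eta-1)^q\le(2z/\eta)^{2N-1}\delta.\tag{4}$$

Taking $z=1$ proves (a).

For $z\in[0,\eta]$, expanding the product of the factors $(1-\eta u_j)+(1-z/\eta)\eta u_j$ gives

$$\Pi_z(u)=\sum_{q=0}^J(1-z/\eta)^qh_{q,\emptyset,\emptyset}(\eta u).$$

So $|\Phi(z)|\le(J+1)\delta$ there. Together with (4), this shows that $|\Phi|\le M_\rho\delta$ on $[0,\rho]$. Also $|\Phi|\le2$ on the complex disk $|z-1|\le1$, because $|1-zu_j|\le1$ on that disk.

On the strip $0\le\operatorname{Re}\zeta\le1$, define

$$z(\zeta)=\Big(\tfrac12+\big(\tfrac1\rho-\tfrac12\big)\sin\tfrac{\pi\zeta}2\Big)^{-1}.$$

The sine has nonnegative real part on the strip. Hence $\operatorname{Re}(1/z)\ge1/2$, which places $z(\zeta)$ in the disk. On the line $\operatorname{Re}\zeta=1$, the sine is real and at least 1, so $z(\zeta)\in(0,\rho]$. Finally, $z(\zeta_0)=1$ at

$$\zeta_0=\tfrac2\pi\arcsin\tfrac\rho{2-\rho}\in[\rho/\pi,1].$$

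Hadamard's three-lines theorem gives $|\Phi(1)|\le2^{1-\zeta_0}(M_\rho\delta)^{\zeta_0}$. This proves (b) when $M_\rho\delta\le1$. Otherwise (b) follows from $|\Phi(1)|\le2$. ∎

The remaining ingredient is concentration. Define the width $w_t=6\sqrt{v\beta}\,\|P_t\|_{(I+G_{a_t,t})^{-1}}$, where $\|x\|_G^2=x^\top Gx$.

**Lemma 4.5** (Confidence Widths). *With probability at least $1-1/T$, every $\mathcal C_{a,t}$ contains the true candidate of arm $a$. For all $\mathbf u,\mathbf u'\in\mathcal C_{a_t,t}$ and $h\in\mathcal H$,*

$$|\langle P_t,\vartheta_h(\mathbf u)-\vartheta_h(\mathbf u')\rangle|\le w_t.$$

*Moreover,*

$$\frac1T\sum_{t=1}^Tw_t\le\bar w:=CN\sqrt{vK/T}\,\log(KJT).$$

*Proof.* Fix $a$, $h$ and $\lambda$, and let $\vartheta$ be the value of $\vartheta_h$ at the true candidate. We have $e^{\operatorname{cl}(x)}\le1+x+x^2$ for all real $x$. By (1), the process

$$\exp\Big(\sum_{s<t:\,a_s=a}\operatorname{cl}\big(\langle\lambda,P_s\rangle h(\eta Y_s)\big)-\lambda^\top G_{a,t}\vartheta-v\lambda^\top G_{a,t}\lambda\Big)$$

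is a nonnegative supermartingale starting at 1. It ever exceeds $e^\beta$ with probability at most $e^{-\beta}$. A union bound proves the first claim, since $\Lambda=-\Lambda$ and $\operatorname{cl}$ is odd.

Next put $d=\vartheta_h(\mathbf u)-\vartheta_h(\mathbf u')\in[-1,1]^N$ and $G=G_{a_t,t}$. By (2), every $\lambda\in\Lambda$ satisfies

$$2\beta\ge\lambda^\top Gd-2v\lambda^\top G\lambda=\frac{\|d\|_G^2}{8v}-2v\Big\|\lambda-\frac d{4v}\Big\|_G^2.$$

Choose $\lambda$ within $1/(vT)$ of $d/(4v)$ in each coordinate. The last squared norm is then at most $1/v^2$. Since $\beta\ge N$ and $v\ge1$,

$$\|d\|_{I+G}^2\le N+16v\beta+16\le36v\beta.$$

Cauchy–Schwarz proves the second claim.

Since $\|P_t\|_2\le1$, the elliptical potential lemma [Abbasi-Yadkori et al., 2011, Lemma 11], applied to each arm, gives

$$\sum_t\|P_t\|^2_{(I+G_{a_t,t})^{-1}}\le2KN\log(1+T).$$

The last claim follows from Cauchy–Schwarz and $\beta\le CN\log(KJT)$. ∎

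On the event of Lemma 4.5, let $\tilde{\mathbf u}$ be the maximizing candidate in round $t$. By optimism, the regret in that round is at most $\int\Pi_1\,d\Delta_t$, where

$$\Delta_t=\sum_iP_t(i)\big(\delta_{\tilde u_i}-\delta_{u_{a_t,i}}\big).$$

Lemma 4.4 applies to $\Delta_t$ with $\delta=w_t$. Summing over rounds and using concavity, we obtain, for every $\rho\in[\eta,1]$,

$$\frac{\mathbb ER_T}T\le\frac1T+\min\Big\{(2/\eta)^{2N-1}\bar w,\ \ 2(M_\rho\bar w)^{\rho/\pi}\Big\}.\tag{5}$$

**Upper bound in Theorem 4.1.** Put $r=2N-1$ and $\eta=\frac12\sqrt{r/J}$. Then $v=e^{\sigma^2r}$ and

$$(2/\eta)^r=4^r(J/r)^{r/2}\le4^r\tbinom Jr^{1/2}.$$

The first term of the minimum in (5) gives the result. ∎

**Upper bound in Theorem 4.2.** Take $\eta=\frac12\sqrt{k/J}$, so that $v=e^{\sigma^2k}$. We have $\Psi\ge k$. Since $Q\ge J/k^3$, we also have $\log(eJ)\le\Psi/k+3\log k\le4\Psi$.

Suppose $\log T\ge C_1(\log(KN/\varepsilon)+\Psi)$, where $C_1$ is a large constant. The preceding inequalities give $(J+1)e^{3\Psi}\bar w\le T^{-1/4}$. We choose $\rho$ in two cases.

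- If $k<N$, take $\rho=\eta$. Either $k=J$ and $\rho=1/2$, or $k^3=J\ell^2$ and $\rho k=\ell/2$.
- If $k=N$, take $\rho=\min\{1,\ell/k\}$. Then $(2\rho/\eta)^2=16Q$. Hence $\rho>\eta$ and $(2\rho/\eta)^{2N-1}\le(16Q)^k\le e^{3\Psi}$.

In both cases $M_\rho\bar w\le T^{-1/4}$ and $\rho\max\{k,\ell\}\ge\ell/2$. Thus $\rho\log T\ge C_1\ell/2$, and (5) gives

$$\mathbb ER_T/T\le\varepsilon^{C_1}+2\varepsilon^{C_1/(8\pi)}\le\varepsilon.\qquad∎$$

**Remark 4.3.** Both upper bounds extend to time-varying utilities $\prod_{j\in I_t}f^j$, provided that the sets $I_t$ are fixed before play and $I_t$ is revealed with $P_t$. In round $t$, set the coordinates outside $I_t$ to zero in every stored $Y_s$ and every candidate. Inequality (1) still holds, and a union bound over $t$ adds $\log T$ to $\beta$.

## 5 Hard Instances

In the main constructions, all $J$ feedbacks of an arm have the same mean $1-y$ in a given context. The expected product is $(1-y)^J$, which changes on the scale $y\approx1/J$. The feedback vector, however, locates $y$ only to within about $\sigma/\sqrt J$. We exploit this difference of scales by matching moments.

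### 5.1 Reduction to Moment Matching

**Lemma 5.1** (Two-Distribution Bound). *Let $\mu,\nu$ be distributions on $[0,b]$, with $0<b\le1$, that have a coupling with at most $N$ atoms. Suppose that their moments of degree less than $r$ agree, and that*

$$\gamma:=\int(1-y)^J\,d(\mu-\nu)(y)>0.$$

*Let $C_0=400/\sigma^2$. If $(C_0b^2J/r)^r\le\min\{1,K/T\}$, then $R^*(T)\ge\gamma T/4$, even with constant $P_t$.*

*Proof.* Write the coupling as $\sum_ip_i\delta_{(y_i,y_i')}$ and take $P_t\equiv p$. A *good* arm has shortfall $y_i\mathbf 1$ in context $i$, and a *bad* arm has shortfall $y_i'\mathbf 1$. Their expected rewards differ by $\gamma$.

The statistic $\langle Y,\mathbf 1\rangle/(\sigma\sqrt J)$ is sufficient. It equals $y\sqrt J/\sigma$ plus standard Gaussian noise. Translate it so that it has mean zero for a good arm. Both mixing distributions then lie in $[-\tau,\tau]$, where $\tau=b\sqrt J/\sigma$, and $\tau^2\le r$.

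Let $\varphi_\mu,\varphi_\nu$ be the two densities and $\varphi$ the standard normal density. Jensen's inequality gives $\varphi_\mu\ge e^{-\tau^2/2}\varphi$. The Hermite expansion gives

$$\int\frac{(\varphi_\mu-\varphi_\nu)^2}{\varphi}=\sum_{i\ge r}\frac{D_i^2}{i!},$$

where $D_i$ is the difference of the $i$th moments of the mixing distributions, and $|D_i|\le2\tau^i$. Bounding the KL divergence by the $\chi^2$ divergence yields

$$\mathrm{KL}(\varphi_\nu\|\varphi_\mu)\le4e^{3\tau^2/2}\frac{\tau^{2r}}{r!}\le4\Big(\frac{e^{5/2}\tau^2}r\Big)^r\le\frac18\Big(\frac{C_0b^2J}r\Big)^r\le\frac K{8T}.$$

Let $\mathbb E_0$ refer to the instance in which all arms are bad, and $\mathbb E_a$ to the instance in which only arm $a$ is good. Let $n_a$ count the pulls of $a$. The chain rule and Pinsker's inequality give

$$\mathbb E_an_a\le\mathbb E_0n_a+T\sqrt{K\,\mathbb E_0n_a/(16T)}.$$

The average of the right side over $a$ is at most $T/K+T/4\le3T/4$. Hence some instance has regret at least $\gamma T/4$. ∎

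To compute $\gamma$, let $W$ be a sum of $J$ independent steps. Each step equals $+1$ or $-1$ with probability $b/4$ each, and $0$ otherwise. Then

$$H(\theta):=\big(1-b\sin^2(\theta/2)\big)^J=\mathbb E\cos(W\theta).\tag{6}$$

A polynomial of degree less than $r$ in $y=b\sin^2(\theta/2)$ is a cosine polynomial of degree less than $r$ in $\theta$.

### 5.2 Lower Bound in Theorem 4.1

Let $r=2N-1$, and let $\theta$ be uniform on $\{2\pi i/r:0\le i<r\}$. Let $\mu$ and $\nu$ be the laws of

$$b\sin^2(\theta/2)\qquad\text{and}\qquad b\sin^2((\theta+\pi)/2)=b\cos^2(\theta/2).$$

This coupling has exactly $N$ atoms. The instance is linear in the features $(\sin^2(\theta/2),\cos^2(\theta/2))$, with parameter $(1-b,1)$ or $(1,1-b)$, as claimed in Remark 4.1.

Since $r$ is odd, for an integer $n$ the quantity $\mathbb E[\cos(n\theta)-\cos(n(\theta+\pi))]$ equals 2 if $n$ is an odd multiple of $r$, and 0 otherwise. Thus the moments of degree less than $r$ agree. By (6),

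$$\gamma\ge2\Pr(|W|=r)\ge4\binom Jr(b/4)^r(1-b/2)^{J-r}\ge4\Big(\frac{Jb}{4r}\Big)^re^{-Jb}.$$

Choose

$$M=(J/r)^r,\qquad s=\min\{1,\sqrt{MK/T}\},\qquad\kappa=\min\{1,C_0^{-1/2}\},\qquad b=\kappa\,\frac rJ\,s^{1/r}.$$

Then $b\le1$, $Jb\le r$, and $(C_0b^2J/r)^r\le s^2/M\le\min\{1,K/T\}$. Lemma 5.1 gives

$$R^*(T)\ge\Big(\frac\kappa{4e}\Big)^r\min\{T,\sqrt{MKT}\}.$$

Since $M\ge e^{-r}\binom Jr$, the proof is complete. ∎

**Remark 5.1.** Let $N\ge2$, $2N-3\le J$ and $0<\alpha<1$. Give one context probability $1-\alpha$, and make all arms identical on it. Use the construction above on the other $N-1$ contexts. The gap is multiplied by $\alpha$, and by convexity the divergence is multiplied by at most $\alpha$. The same calculation gives regret at least

$$c^N\min\Big\{\alpha T,\sqrt{\alpha\tbinom J{2N-3}KT}\Big\}.$$

A classifier that is always 99% confident therefore still leaves a factor $J^{N-3/2}$ at long horizons.

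### 5.3 Lower Bound in Theorem 4.2

We begin with two simple bounds.

- Present each context once, as a point mass. In each context, let an independent uniformly random arm have all means 1 and the other arms have all means 0. This gives $R^*(N)\ge N/2$, so $T_\varepsilon>N$.
- Use only one context. Theorem 4.1 gives $R^*(T)\ge c\min\{T,\sqrt{JKT}\}$, so $T_\varepsilon\ge JK/\varepsilon$ when $\varepsilon_0$ is small.

It remains to prove $\log T_\varepsilon\ge c\Psi$. Fix $c_0>0$ with $c_0\le1/64$ and $64^2C_0c_0\le1/e$. If $k<1/c_0$, then $\Psi\le\log(eJ)/c_0$, and the second bound above suffices. Otherwise put

$$r=\lfloor c_0k\rfloor\ge c_0k/2,\qquad n=\min\{r,\lceil\ell/6\rceil\},\qquad b=\frac{64r^2}{nJ}.$$

These choices give

$$\frac{r^3}{n^2}\le\max\Big\{r,\frac{36r^3}{\ell^2}\Big\}\le c_0\max\Big\{k,\frac{k^3}{\ell^2}\Big\}=\frac{c_0J}Q.$$

Since $n\le r$, it follows that

$$b\le1,\qquad C_0b^2J/r\le1/(eQ).\tag{7}$$

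**The walk reaches $2r$ with sufficient probability.** Split the steps of $W$ into $n$ blocks of length $\lfloor J/n\rfloor\ge J/(2n)$ and a remainder. A block sum is symmetric, with variance

$$V\ge Jb/(4n)=16r^2/n^2\ge1$$

and fourth moment at most $V+3V^2\le4V^2$. By the Paley–Zygmund inequality, it is at least $\sqrt V/2\ge2r/n$ with probability at least $9/128>1/15$. The remainder is nonnegative with probability at least $1/2$. By independence and symmetry,

$$\Pr(|W|\ge2r)\ge15^{-n}\ge\sqrt\varepsilon/15.\tag{8}$$

**Low-degree polynomials cannot approximate the reward.** Let $E$ be the least uniform error in approximating $(1-y)^J$ on $[0,b]$ by a polynomial of degree less than $r$.

Let $\mathcal V$ be twice the Fejér operator with multipliers $(1-|i|/(2r))_+$, minus the Fejér operator with multipliers $(1-|i|/r)_+$. This is the de la Vallée-Poussin operator, and its uniform norm is at most 3. Its multipliers lie in $[0,1]$, equal 1 for $|i|\le r$, and vanish for $|i|\ge2r$. It fixes the best approximant, so $H(0)-\mathcal VH(0)\le4E$. The Fourier coefficients of $H$ are the probabilities $\Pr(W=i)$, by (6). Therefore

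$$\Pr(|W|\ge2r)\le H(0)-\mathcal VH(0)\le4E.\tag{9}$$

**The two distributions.** By Chebyshev's alternation theorem, the error of the best approximant takes the values $\pm E$ alternately at $r+1$ points. The divided difference at these points is a signed measure with alternating signs that annihilates polynomials of degree less than $r$. Normalize its positive and negative parts to be probability distributions, and name them $\mu,\nu$ so that $\gamma=2E$.

These distributions have $r+1$ atoms in total, so their quantile coupling has at most $r\le N$ atoms. By (8) and (9), $\gamma\ge\sqrt\varepsilon/30$. By (7), Lemma 5.1 applies to every $T\le K(eQ)^r$. For $\varepsilon_0<120^{-2}$, it gives

$$R^*(T)\ge\sqrt\varepsilon\,T/120>\varepsilon T.$$

Hence $\log T_\varepsilon\ge r\log(eQ)\ge c_0\Psi/2$. ∎

## 6 Related Work

The model is that of [Yang et al., 2020]. Kirschner and Krause [2019] study context distributions with a single reward, using expected features. Guo et al. [2023] study linear rewards with predicted contexts. These two works do not address how the regret of a product depends on the number of factors. Our confidence sets use the truncation idea of Catoni [2012] and the potential argument of Abbasi-Yadkori et al. [2011].

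The closest statistical work concerns noisy population recovery. When the means are binary, the expected product is the probability of the all-ones string. For bit-flip noise and unrestricted support, Polyanskiy et al. [2017] and De et al. [2017] obtain sample complexity $\exp(\Theta(J^{1/3}\log^{2/3}(1/\varepsilon)))$ in the main parameter range. The large-$N$ case of Theorem 4.2 is the Gaussian bandit counterpart of their result, and the use of the three-lines theorem in Lemma 4.4 follows them. Our contribution is the dependence on $N$.

That dependence differs sharply from the binary case. For $N$ binary strings and a fixed noise rate, De, Saks and Tang [2016] give an algorithm polynomial in $J$, $N$ and $1/\varepsilon$. Thresholding at $1/2$ turns Gaussian noise into bit flips, so their algorithm can estimate an arm's reward when the means are binary and $P_t$ is constant. The instances of Section 5 show that no such polynomial bound holds for means in $[0,1]$.

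Matching $2N-2$ moments and bounding the divergence through Hermite polynomials are established methods for Gaussian mixtures [Wu and Yang, 2020]. That literature estimates the whole mixing distribution, at Wasserstein rate $n^{-1/(4N-2)}$ from $n$ samples in one dimension. We estimate one functional at the parametric rate, and the number of components appears instead in the exponent of the dimension.

Low-degree moments are also used to learn mixtures of product distributions [Chen and Moitra, 2019], with sharp identification results under separation assumptions [Gordon et al., 2024]. Interpolation at $m$ points by a multivariate polynomial of degree $m-1$ goes back to Kergin [1980], and inequality (4) is in the spirit of Turán's power-sum inequalities. Lemma 4.3 supplies bounded coefficients without separation, together with the decision-tree structure. That structure reduces the union bound to $J^{O(N)}$ statistics, which is what makes the exponent $N-1/2$ exact.

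## 7 Conclusion

For the product utility with $2N-1\le J$, we determined the minimax regret up to a factor $e^{O(N)}\log(KJT)$. For all $N$ and $J$ and small $\varepsilon$, we determined the logarithm of the learning time up to a constant factor. The cost of hiding the context grows by a factor of $J$ per context at first, and it cannot be bounded by a polynomial in $J$ and $N$. It remains open to find the sharp constant in Theorem 4.2 and to attain these bounds with an efficient algorithm.
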